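# Missing Entries and a Tight Helly Trade-off for Axis-Parallel Flats

Claude

*Autonomous unpublished manuscript*

**Abstract** A numerical record with at most $\Delta$ missing entries is an axis-parallel flat of dimension at most $\Delta$. Gao, Langberg, and Schulman showed that every finite family of $\Delta$-dimensional convex sets has $\Delta+2$ members that determine the radius of its smallest intersecting ball within a factor 2. Their example showing that $\Delta+2$ cannot be lowered is not axis-parallel. We determine, up to absolute constants, how far the number can be lowered for axis-parallel flats. For every $\Delta\ge1$ and $k\ge2$, the best approximation factor that $k$ members can guarantee in Euclidean space is

$$\Theta\left(\Big(1+\frac{\Delta}{k\min\{k,\ln(e+\Delta/k)\}}\Big)^{1/4}\right).$$

Consequently, for every $\alpha\ge2$, the optimal size of an $\alpha$-core set for the radius is $\Theta\big(1+\sqrt\Delta/\alpha^2+\Delta/(\alpha^4\ln\alpha)\big)$. The lower bound uses only the entries $\pm1$. For the $\ell_p$ distance, $1\le p<\infty$, the same formula holds with exponent $1/(2p)$, and the upper bound remains valid when the features take values in arbitrary metric spaces. For pairs of axis-parallel flats in Euclidean space we prove the bound $(1+\sqrt{2\Delta+1})^{1/2}$. This is Jung's constant at $\Delta=0$ and is asymptotically exact as $\Delta\to\infty$.

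**Keywords** Incomplete data · Helly theorem · Core set · Lower bound · Jung's theorem · Random graphs

## 1 Introduction

A table with blank cells can be inconsistent in ways that are hard to see. Two rows can be compared only where both are filled in. Every small group of rows may therefore admit a good common completion, while the whole table does not. How many rows are needed to exhibit the inconsistency?

Gao, Langberg, and Schulman [10] put this question in geometric form. They identify a record with the flat of its completions, and measure a family $\mathcal L$ by its *minimum intersection radius* $r(\mathcal L)$, the smallest radius of a ball meeting all its members. Write $r_k(\mathcal L)$ for the largest radius of a subfamily with at most $k$ members. Their intrinsic-dimension Helly theorem says that

$$r(\mathcal L)\le 2\,r_{\Delta+2}(\mathcal L)\tag{1}$$

for every finite family of convex sets of dimension at most $\Delta$ in a Hilbert space. They also observe that the facets of a $(\Delta+1)$-simplex have $r>0$ and $r_{\Delta+1}=0$. For general convex sets, then, fewer than $\Delta+2$ members guarantee no approximation at all.

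This obstruction does not occur in the application that motivates the theorem. Blank cells produce *axis-parallel* flats, and axis-parallel flats that meet pairwise have a common point. Lee and Schulman [13, 14] showed that for such flats, pairs already give a factor $O(\Delta^{1/4})$. So for missing entries there is a trade-off between the number of records and the approximation factor. The two results above leave its shape open. In particular, they do not say whether a constant factor can be achieved with far fewer than $\Delta$ records.

We determine the whole trade-off up to absolute constants. For integers $\Delta\ge1$ and $k\ge2$, put

$$\lambda=\min\{k,\ \ln(e+\Delta/k)\},\qquad \theta=\sqrt{1+\frac{\Delta}{k\lambda}}.\tag{2}$$

**Theorem 1.1** (Lower bound) *Let $\Delta\ge1$, $k\ge2$, and $1\le p<\infty$. There is a finite family $\mathcal L$ of axis-parallel flats of dimension at most $\Delta$ in some $\mathbb R^d$, with all known entries equal to $\pm1$, such that in the $\ell_p$ distance*

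$$r(\mathcal L)\ \ge\ \tfrac12\,(\theta/21)^{1/p}\,r_k(\mathcal L)\ >\ 0 .$$

The examples come from random graphs, and the logarithm in (2) arises from a union bound. One might expect a better construction to remove it. The next theorem shows that this is impossible, even when the features range over arbitrary metric spaces.

**Theorem 1.2** (Helly theorem for missing entries) *Let $\Delta\ge1$, $k\ge2$, and $1\le p<\infty$. Let $\mathcal L$ be a finite family of records, each missing at most $\Delta$ entries, in an $\ell_p$-product of finitely many metric spaces. Then*

$$r(\mathcal L)\ \le\ 8\,(10^5\,\theta)^{1/p}\,r_k(\mathcal L).$$

Taking $k=\Delta+2$ gives an analog of (1), with a larger absolute constant, that assumes no convexity. It applies, for instance, to categorical data under the Hamming distance.

A subfamily $\mathcal L'$ is an *$\alpha$-core set* if $r(\mathcal L)\le\alpha\,r(\mathcal L')$. Let $h(\Delta,\alpha)$ be the least $k$ such that every finite family of axis-parallel flats of dimension at most $\Delta$, in a Euclidean space of any dimension, has an $\alpha$-core set of size at most $k$.

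**Corollary 1.3** (Optimal $\alpha$-core sets) *For all $\Delta\ge1$ and $\alpha\ge2$, with absolute implied constants,*

$$h(\Delta,\alpha)=\Theta\left(1+\frac{\sqrt\Delta}{\alpha^2}+\frac{\Delta}{\alpha^4\ln\alpha}\right).$$

Thus no fixed approximation factor allows $o(\Delta)$ records, even for binary tables. We have not optimized the constants in these statements. For pairs in Euclidean space we can be much more precise.

**Theorem 1.4** (Jung's theorem for missing entries) *Let $\Delta\ge0$. Every finite family $\mathcal L$ of axis-parallel flats of dimension at most $\Delta$ in Euclidean space satisfies*

$$r(\mathcal L)^2\le\big(1+\sqrt{2\Delta+1}\big)\,r_2(\mathcal L)^2 .$$

*If $\Delta=2t^2-2t+1$ for an integer $t\ge1$, then some such family has $r_2(\mathcal L)=1$ and $r(\mathcal L)^2=1+\sqrt{2\Delta-1}$. Hence the optimal factor for pairs is $(1+o(1))(2\Delta)^{1/4}$ as $\Delta\to\infty$.*

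The main work is in obtaining the factor $\lambda$ in Theorem 1.2. A random sample of $k$ records detects disagreement on features that many records know. It is less effective on rarely known features, and for those we choose the records in two stages. We first sample half of them. We then draw the other half from the exceptional records that disagree with the first half far more than is typical. A change of measure shows that there are enough exceptional records for their disagreements to fall mostly on different features.

### 1.1 Related Work

For complete points in Euclidean space, core sets of dimension-independent size go back to Bădoiu, Har-Peled, and Indyk [4]. Optimal sizes were found by Bădoiu and Clarkson [3] and, for the radius-only notion used here, by Brandenberg and König [7]. Gao, Langberg, and Schulman [10] obtained $(1+\varepsilon)$-core sets of size $O(\Delta^4/\varepsilon)$ for $\Delta$-dimensional convex sets.

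The closest work to ours is that of Lee and Schulman [13, 14], whose Helly-type theorem for axis-parallel flats underlies an $O(\Delta^{1/4})$-approximation for the 2-center problem. We claim no novelty for the order of magnitude $\Delta^{1/4}$ in the case $k=p=2$. Our contribution in that case is the constant in Theorem 1.4. We know of no earlier determination of the trade-off for general $k$.

Several other results concern different guarantees. The no-dimension Helly theorem of Adiprasito, Bárány, Mustafa, and Terpai [1] has an additive error proportional to the size of a bounding ball. Alon, Jin, and Sudakov [2] study exact Helly numbers of Hamming balls, which depend on the radius. Braverman, Jiang, Krauthgamer, and Wu [8] construct weighted core sets for objectives such as $k$-means with missing values.

We use a number of standard ideas. The local sparsity of random graphs is familiar from the densest $k$-subgraph problem [5]. Our two-stage selection is in the spirit of dependent random choice [9]. The metric median of Lemma 2.4 is a device of Nemirovski and Yudin; see [11]. The example in Theorem 1.4 uses Rosa's cyclic decomposition of a complete graph into complete bipartite graphs [15].

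### 1.2 Organization

Section 2 fixes notation and collects three tools. Theorem 1.1 is proved in Sect. 3, Theorem 1.2 in Sect. 4, Corollary 1.3 in Sect. 5, and Theorem 1.4 in Sect. 6. The proofs of four lemmas are deferred to the appendices.

## 2 Preliminaries, Definitions, and Notation

Let $(X_j,\rho_j)$, $j\in[d]$, be nonempty metric spaces, and let $1\le p<\infty$. Their *$\ell_p$-product* is $X=\prod_jX_j$ with the distance $\big(\sum_j\rho_j(x(j),y(j))^p\big)^{1/p}$. The indices $j$ are called *features*. The parameters $\lambda$ and $\theta$ are always those of (2), so $1\le\lambda\le k$ and $\theta\ge1$.

**Definition 2.1** A *record* $\ell$ consists of a set $K(\ell)\subseteq[d]$ and a value $\ell(j)\in X_j$ for each $j\in K(\ell)$. It *knows* the features in $K(\ell)$ and *misses* the others. Its distance from $x\in X$ is given by

$$\operatorname{dist}(x,\ell)^p=\sum_{j\in K(\ell)}\rho_j(x(j),\ell(j))^p .$$

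When every $X_j$ is $\mathbb R$, this is the distance from $x$ to the axis-parallel flat of completions of $\ell$.

**Definition 2.2** Families of records are finite and nonempty, and may contain repetitions. For a family $\mathcal L$, set

$$r(\mathcal L)=\inf_{x\in X}\max_{\ell\in\mathcal L}\operatorname{dist}(x,\ell),\qquad r_k(\mathcal L)=\max_{\mathcal L'\subseteq\mathcal L,\ 1\le|\mathcal L'|\le k}r(\mathcal L').$$

The *disagreement* of two records on feature $j$ is $\varphi_j(\ell,\ell')=\rho_j(\ell(j),\ell'(j))^p$ if both know $j$, and is $0$ otherwise.

**Lemma 2.3** *Let $\ell_1,\dots,\ell_t\in\mathcal L$, where $t\le k$ and repetitions are allowed. For each feature $j$, let $E_j$ be a loopless multigraph on $[t]$ with maximum degree at most $q$. Then*

$$\sum_j\sum_{ab\in E_j}\varphi_j(\ell_a,\ell_b)\le\frac{qt}{2}\,\big(2r_k(\mathcal L)\big)^p .$$

*Proof* Fix $x\in X$. If $\ell_a$ and $\ell_b$ both know $j$, then

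$$\varphi_j(\ell_a,\ell_b)\le2^{p-1}\big(\rho_j(x(j),\ell_a(j))^p+\rho_j(x(j),\ell_b(j))^p\big).$$

The sum is therefore at most $2^{p-1}qt\max_a\operatorname{dist}(x,\ell_a)^p$. Take the infimum over $x$. □

For a finitely supported probability measure $\nu$ on a metric space $(Y,\rho)$ and a point $a\in Y$, define the *median distance*

$$m_\nu(a)=\min\{t\ge0:\ \nu\{y:\rho(a,y)\le t\}>1/2\}.$$

The next two lemmas are proved in Appendix A.

**Lemma 2.4** *For every $a\in Y$, we have $\nu\{y:\rho(a,y)\ge m_\nu(a)\}\ge1/2$. Every finite nonempty $A\subseteq Y$ contains a point $z$ with $\rho(a,z)\le2m_\nu(a)$ for all $a\in A$.*

**Lemma 2.5** *Suppose that for every probability distribution $w$ on $\mathcal L$ there is an $x\in X$ with $w\{\ell:\operatorname{dist}(x,\ell)\le R\}\ge3/4$. Then $r(\mathcal L)\le2\cdot4^{1/p}R$.*

## 3 Lower Bound

Let $G=(V,E)$ be a graph with at least one edge. We define a family $\mathcal L_G$ in $\mathbb R^E$ with one record for each vertex. A vertex knows exactly its incident edges. On each edge, one endpoint has the value $+1$ and the other has the value $-1$. Every record misses at most $|E|$ entries, and two adjacent vertices show that $r_2(\mathcal L_G)\ge1$.

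**Lemma 3.1** *We have $r(\mathcal L_G)^p\ge2|E|/|V|$. If every set $S$ of at most $k$ vertices spans at most $\tau|S|$ edges, then $r_k(\mathcal L_G)^p\le2^{p+1}\tau$.*

*Proof* For every $x\in\mathbb R^E$,

$$\sum_{\ell\in\mathcal L_G}\operatorname{dist}(x,\ell)^p=\sum_{j\in E}\big(|x(j)-1|^p+|x(j)+1|^p\big)\ge2|E|.$$

This gives the first claim.

For the second, let $|S|\le k$. Every nonempty subset of $S$ induces a graph with a vertex of degree at most $2\tau$. Removing such vertices one at a time orders $S$ so that each vertex has at most $2\tau$ later neighbors in $S$.

Define $x\in\{-1,1\}^E$ as follows. On an edge inside $S$, use the value of the later endpoint. On an edge with exactly one endpoint in $S$, use the value of that endpoint. Elsewhere use either value. Each record of $S$ differs from $x$ in at most $2\tau$ known entries, and each difference has size 2. □

We need a graph whose average degree is much larger than that of any of its small subgraphs. It is supplied by the following lemma, proved in Appendix B.

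**Lemma 3.2** *Suppose that $u=\Delta/(k\lambda)\ge100$. There is a graph with $|V|\le k\sqrt u$ and $\Delta/5\le|E|\le\Delta$ in which every set $S$ of at most $k$ vertices spans at most $4\lambda|S|$ edges.*

*Proof of Theorem 1.1* If $u<100$, then $\theta<21$ and the graph with a single edge suffices. Otherwise take $G$ from Lemma 3.2. By Lemma 3.1,

$$r(\mathcal L_G)^p\ge\frac{2\Delta}{5k\sqrt u}=\frac{2\lambda\sqrt u}{5},\qquad 0<r_k(\mathcal L_G)^p\le 2^p\cdot8\lambda .$$

The ratio of these quantities is at least $2^{-p}\sqrt u/20$. This is at least $2^{-p}\theta/21$, because $\theta^2=1+u\le1.01u$. □

The centers constructed in Lemma 3.1 have entries $\pm1$, so the lower bound also holds when centers must be binary. Appending features on which all records have the value $1$ changes no radius. The fraction of missing entries can therefore be made arbitrarily small.

## 4 Helly Theorem for Missing Entries

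We prove Theorem 1.2 in the following form.

**Theorem 1.2** (Normalized) *If every record misses at most $\Delta$ entries and $r_k(\mathcal L)\le1/2$, then $r(\mathcal L)\le4(10^5\theta)^{1/p}$.*

The original statement follows by scaling all the metrics by a common factor. When $r_k(\mathcal L)=0$ every scaling is allowed, and we obtain $r(\mathcal L)=0$.

Assume throughout this section that $r_k(\mathcal L)\le1/2$. Lemma 2.3 with $t=2$ and $q=1$ gives

$$\sum_j\varphi_j(\ell,\ell')\le1\qquad\text{for all }\ell,\ell'\in\mathcal L.\tag{3}$$

In view of Lemma 2.5, we fix a probability distribution $w$ on $\mathcal L$ and look for a point close to three quarters of its weight. We disregard records of weight zero, and features known only by such records.

Let $\mu_j>0$ be the weight of the records that know $j$. Counting the missing entries of a random record gives

$$\sum_j(1-\mu_j)\le\Delta.\tag{4}$$

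Let $\nu_j$ be the distribution of $\ell(j)$ when $\ell$ is drawn from $w$ conditioned on knowing $j$. For $j\in K(\ell)$ define

$$s_j(\ell)=m_{\nu_j}(\ell(j))^p,\qquad P_j(\ell)=\{\ell':\ j\in K(\ell'),\ \varphi_j(\ell,\ell')\ge s_j(\ell)\}.$$

For $j\notin K(\ell)$ put $s_j(\ell)=0$. Lemma 2.4 and (3) give, for $j\in K(\ell)$,

$$\mu_j/2\le w(P_j(\ell))\le\mu_j,\qquad s_j(\ell)\le1.\tag{5}$$

Applying the second part of Lemma 2.4 to the support of each $\nu_j$, we also obtain a point $z\in X$ with

$$\operatorname{dist}(z,\ell)^p\le2^p\sum_js_j(\ell)\qquad\text{for all }\ell.\tag{6}$$

It remains to bound the sum in (6) for most records. Put

$$T=64\,\theta,\qquad\mu_*=\frac1{kT}.$$

Call a feature *common* if $\mu_j\ge\mu_*$, and *rare* otherwise. For a rare feature let $b_j=\mu_*/\mu_j>1$. A rare feature $j\in K(\ell)$ is *heavy for $\ell$* if $s_j(\ell)\ge1536\,b_j/\lambda$, and *light for $\ell$* otherwise. Split the sum accordingly:

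$$\sum_js_j(\ell)=\sigma_{\rm common}(\ell)+\sigma_{\rm light}(\ell)+\sigma_{\rm heavy}(\ell).$$

**Lemma 4.1** $\ \mathbb E_w\,\sigma_{\rm common}\le8T$.

*Proof* Draw $\ell_1,\dots,\ell_k$ independently from $w$, and arrange the positions $1,\dots,k$ cyclically. Suppose feature $j$ is known at two or more positions. Join each such position to its *successor*, the next position at which $j$ is known. This gives a loopless multigraph $E_j$ of maximum degree 2. For the other features let $E_j$ be empty.

By Lemma 2.3, the total disagreement along all these edges is at most $k$. By cyclic symmetry, the total disagreement of position 1 with its successors has expectation at most 1.

Condition on $\ell_1=\ell$, and let $j\in K(\ell)$ be common. Position 1 has a successor for $j$ with probability

$$1-(1-\mu_j)^{k-1}\ge1-e^{-1/(2T)}\ge\frac1{4T}.$$

Given that it exists, the successor's record has distribution $w$ conditioned on knowing $j$. By (5), it lies in $P_j(\ell)$ with probability at least $1/2$. So feature $j$ contributes at least $s_j(\ell)/(8T)$ in expectation. Summing over $j$ and averaging over $\ell$ proves the lemma. □

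**Lemma 4.2** $\ \mathbb E_w\,\sigma_{\rm light}\le T$.

*Proof* Since $\mu_*\le1/2$, inequality (4) shows that there are at most $2\Delta$ rare features. Each contributes at most $\mu_j\cdot1536\,b_j/\lambda=1536\,\mu_*/\lambda$. The total is at most

$$\frac{3072\,\Delta}{k\lambda T}\le\frac{3072\,\theta^2}{T}\le T.\qquad\square$$

For heavy features we use the two-stage selection. Put $h=\lfloor k/2\rfloor$, so that $k/3\le h\le k/2$, and let

$$\mathcal H=\{\ell:\ \sigma_{\rm heavy}(\ell)\ge192\,T\}.$$

Since $s_j(\ell)\le1$, for each $\ell\in\mathcal H$ we can fix a set $J(\ell)$ of features heavy for $\ell$ such that

$$192\,T\le\sum_{j\in J(\ell)}s_j(\ell)\le384\,T.\tag{7}$$

For a sequence $A=(a_1,\dots,a_h)$ of records, define

$$F_\ell(A)=\sum_{j\in J(\ell)}s_j(\ell)\,\mathbf 1[\text{some }a_i\text{ lies in }P_j(\ell)].$$

This quantity is a lower bound on the disagreement between $\ell$ and $A$, with each feature counted once. It may be very small for a typical $A$. The following estimate, proved in Appendix C, shows that it is large often enough.

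**Lemma 4.3** *Let $\ell\in\mathcal H$, and let $a_1,\dots,a_h$ be drawn independently from $w$. Then $\Pr[F_\ell(A)\ge4]\ge8/T$.*

**Lemma 4.4** $\ w(\mathcal H)<1/8$.

*Proof* Suppose that $w(\mathcal H)\ge1/8$.

*Step I: Choose the first $h$ records.* Averaging Lemma 4.3 over $\ell$, we find a sequence $A$ for which

$$\mathcal H_A=\{\ell\in\mathcal H:\ F_\ell(A)\ge4\}$$

has weight at least $1/T$. Fix this $A$. For $\ell\in\mathcal H_A$, let $Y_j(\ell)$ be the term of $F_\ell(A)$ belonging to $j$, with $Y_j(\ell)=0$ if $j\notin J(\ell)$. Then $\sum_jY_j(\ell)\ge4$.

*Step II: Choose the second $h$ records.* Draw $\ell_1,\dots,\ell_h$ independently from $w$ conditioned on $\mathcal H_A$. If $Y_j(\ell_i)>0$, then $j$ is rare and $\ell_i$ knows it. This event therefore has probability at most $\mu_*T=1/k$.

For a given $i$, the probability that $Y_j(\ell_{i'})=0$ for all $i'\ne i$ is thus at least $1-h/k\ge1/2$. By independence,

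$$\mathbb E\max_iY_j(\ell_i)\ \ge\ \sum_{i=1}^h\mathbb E\Big[Y_j(\ell_i)\,\mathbf 1[Y_j(\ell_{i'})=0\text{ for all }i'\ne i]\Big]\ \ge\ \frac h2\,\mathbb E\,Y_j(\ell_1).$$

Summing over $j$, we see that some outcome satisfies $\sum_j\max_iY_j(\ell_i)\ge2h$.

For this outcome consider the $2h\le k$ records $a_1,\dots,a_h,\ell_1,\dots,\ell_h$. Whenever $\max_iY_j(\ell_i)>0$, let $E_j$ be a single edge joining the position of a maximizing $\ell_i$ to the position of a member of $A$ in $P_j(\ell_i)$. The disagreement on this edge is at least $s_j(\ell_i)=Y_j(\ell_i)$. The total disagreement is then at least $2h$. But Lemma 2.3, with $t=2h$ and $q=1$, bounds it by $h$. This is a contradiction. □

*Proof of Theorem 1.2* By Lemmas 4.1 and 4.2 and Markov's inequality, the records with $\sigma_{\rm common}+\sigma_{\rm light}>72\,T$ have weight at most $1/8$. Together with Lemma 4.4, this shows that records of total weight at least $3/4$ satisfy

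$$\sum_js_j(\ell)\le264\,T=16896\,\theta.$$

By (6), these records are within distance $R=2(16896\,\theta)^{1/p}$ of $z$. Since $w$ was arbitrary, Lemma 2.5 gives

$$r(\mathcal L)\le4(67584\,\theta)^{1/p}\le4(10^5\theta)^{1/p}.\qquad\square$$

## 5 $\alpha$-Core Sets for Axis-Parallel Flats

We now take $p=2$ and invert the trade-off.

*Proof of Corollary 1.3* Put $u(k)=\Delta/(k\lambda)$. By Theorems 1.1 and 1.2, there are absolute constants $0<c<1<C$ such that the optimal factor for $k$ records lies between $c(1+u(k))^{1/4}$ and $C(1+u(k))^{1/4}$. We have

$$u(k)=\max\{\Delta/k^2,\ \psi(\Delta/k)\},\qquad\psi(y)=\frac y{\ln(e+y)}.$$

The function $\psi$ is increasing, and $\psi^{-1}(U)=\Theta(U\ln U)$ for $U\ge2$. For such $U$, the least integer $k\ge2$ with $u(k)\le U$ is therefore

$$k(U)=\Theta\Big(1+\sqrt{\Delta/U}+\frac{\Delta}{U\ln U}\Big).\tag{8}$$

A single record has radius zero, so $h(\Delta,\alpha)\ge2$. If $k$ records guarantee the factor $\alpha$, then $u(k)\le(\alpha/c)^4$. Thus (8) gives the lower bound.

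If $\alpha\ge2C$, take $U=(\alpha/C)^4/2\ge8$. Then $C(1+U)^{1/4}\le\alpha$, so $h(\Delta,\alpha)\le k(U)$, and (8) gives the upper bound. If $2\le\alpha<2C$, the claimed expression is $\Theta(\Delta)$, and (1) gives $h(\Delta,\alpha)\le\Delta+2$. □

## 6 Jung's Theorem for Missing Entries

In this section the features are real and $p=2$.

*Proof of Theorem 1.4*

*Step I: The inequality.* By scaling, it suffices to show that $r_2(\mathcal L)\le1$ implies $r(\mathcal L)^2\le1+\sqrt{2\Delta+1}$. Under this assumption, Lemma 2.3 gives $\sum_j\varphi_j(\ell,\ell')\le4$ for all pairs.

Centers may be restricted to a compact box containing all observed values. The expression $\sum_\ell w(\ell)\operatorname{dist}(x,\ell)^2$ is convex in $x$ and linear in the distribution $w$. By the minimax theorem, some $w$ satisfies

$$r(\mathcal L)^2=\sum_jV_j,\qquad V_j=\min_{y\in\mathbb R}\sum_{\ell:\ j\in K(\ell)}w(\ell)\,(\ell(j)-y)^2 .$$

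Let $\mu_j\ge0$ be the weight of the records that know $j$. Then

$$\sum_j(1-\mu_j)\le\Delta,\qquad V_j\le\mu_j,\qquad\sum_j\mu_jV_j\le2.\tag{9}$$

The first inequality counts missing entries. The second holds because the observed values of a feature lie in an interval of length 2. The third follows from the variance identity

$$\mu_jV_j=\tfrac12\sum_{\ell,\ell'}w(\ell)w(\ell')\varphi_j(\ell,\ell').$$

Let $\beta>0$ and $\gamma=(1+\beta)^2/(4\beta)$. We claim that

$$V_j\le\gamma\,\mu_jV_j+\beta(1-\mu_j).\tag{10}$$

This is clear if $\gamma\mu_j\ge1$. Otherwise $(1-\gamma\mu_j)V_j\le(1-\gamma\mu_j)\mu_j$, and (10) follows from

$$\beta(1-\mu_j)-(1-\gamma\mu_j)\mu_j=\beta\Big(1-\frac{1+\beta}{2\beta}\,\mu_j\Big)^2\ge0.$$

Summing (10) and using (9) gives

$$r(\mathcal L)^2\le2\gamma+\beta\Delta=1+\frac1{2\beta}+\frac{\beta(2\Delta+1)}2 .$$

The choice $\beta=(2\Delta+1)^{-1/2}$ proves the inequality.

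*Step II: The example.* Let $n=2t^2+1$, and index both the records and the features by $\mathbb Z_n$. Define the disjoint sets

$$A=\{t,2t,\dots,t^2\},\qquad B=\{0,1,\dots,t-1\}.$$

Record $v$ has the value $+1$ on feature $j$ if $v-j\in A$, has the value $-1$ if $v-j\in B$, and misses $j$ otherwise. Each record misses $n-2t=\Delta$ features.

Every number in $\{1,\dots,t^2\}$ equals $a-b$ for exactly one pair $(a,b)\in A\times B$. For $v\ne v'$, exactly one of the residues $v-v'$ and $v'-v$ lies in that range. So two distinct records have opposite values on exactly one feature, and they agree on every other feature that both know. Hence $r_2(\mathcal L)=1$.

Each feature has $t$ entries of each sign. Thus $\sum_\ell\operatorname{dist}(x,\ell)^2\ge2tn$ for every $x$, while the origin is at squared distance $2t$ from every record. It follows that

$$r(\mathcal L)^2=2t=1+\sqrt{2\Delta-1}.$$

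For general $\Delta\ge1$, use the largest $t$ with $2t^2-2t+1\le\Delta$. This $t$ satisfies $2t>\sqrt{2\Delta-1}-1$, which gives the asymptotic statement. □

## Appendix A: Lemmas 2.4 and 2.5

*Proof of Lemma 2.4* By the minimality of $m_\nu(a)$ and the finiteness of the support, the points at distance less than $m_\nu(a)$ from $a$ have measure at most $1/2$. This is the first claim.

Let $z$ minimize $m_\nu$ over $A$, and let $a\in A$. The closed balls of radius $m_\nu(z)$ about $z$ and of radius $m_\nu(a)$ about $a$ both have measure greater than $1/2$, so they intersect. Hence $\rho(a,z)\le m_\nu(a)+m_\nu(z)\le2m_\nu(a)$. □

*Proof of Lemma 2.5* Only finitely many subfamilies have the form $\{\ell:\operatorname{dist}(x,\ell)\le R\}$. The minimax theorem for finite games therefore gives a finitely supported random point $x\in X$ such that

$$\Pr[\operatorname{dist}(x,\ell)\le R]\ge3/4\qquad\text{for every }\ell\in\mathcal L.$$

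Let $\xi_j$ be the distribution of $x(j)$. Choose $z(j)$ by applying Lemma 2.4 to $\xi_j$ and the set of observed values of feature $j$. If there are no observed values, choose $z(j)$ arbitrarily.

Fix $\ell$ and $j\in K(\ell)$. The events $\operatorname{dist}(x,\ell)\le R$ and $\rho_j(x(j),\ell(j))\ge m_{\xi_j}(\ell(j))$ occur together with probability at least $1/4$. Summing over $j$,

$$\frac14\sum_{j\in K(\ell)}m_{\xi_j}(\ell(j))^p\le\mathbb E\big[\operatorname{dist}(x,\ell)^p\,\mathbf 1[\operatorname{dist}(x,\ell)\le R]\big]\le R^p .$$

Consequently $\operatorname{dist}(z,\ell)^p\le2^p\cdot4R^p$ for every $\ell$. □

## Appendix B: Lemma 3.2

*Proof* Take $n=\lfloor k\sqrt u\rfloor$ vertices, and include each edge independently with probability $\lambda/k\le1$.

Since $k\sqrt u\ge20$, we have $n-1\ge0.9\,k\sqrt u$. The expected number of edges therefore lies between $0.4\Delta$ and $0.5\Delta$, and the variance is at most $\Delta/2$. Also $\Delta=k\lambda u\ge200$. By Chebyshev's inequality, the condition $\Delta/5\le|E|\le\Delta$ fails with probability at most $(\Delta/2)/(\Delta/5)^2\le1/16$.

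If $\lambda=k$, the condition on small sets holds in every graph. Otherwise $\lambda=\ln(e+\Delta/k)$, so $u\le e^\lambda$ and $n\le ke^{\lambda/2}$.

We use the Chernoff bound $\Pr[N\ge y]\le(e\,\mathbb EN/y)^y$, valid for binomial $N$ and $y>\mathbb EN$. A set of $s\le k$ vertices spans at most $s^2\lambda/(2k)$ edges in expectation. The probability that some set of size $s$ spans more than $4\lambda s$ edges is thus at most

$$\Big(\frac{en}s\Big)^s\Big(\frac{es}{8k}\Big)^{4\lambda s}\le\Big[e^{1+\lambda/2}\Big(\frac sk\Big)^{4\lambda-1}\Big(\frac e8\Big)^{4\lambda}\Big]^s\le e^{-5s/2}.$$

The last step uses $e/8<1/e$ and $\lambda\ge1$. These bounds sum to less than $1/10$, so both conditions hold with positive probability. □

## Appendix C: Lemma 4.3

We use the Efron–Stein inequality in the following form [6, Theorem 3.1]. If $F$ is a square-integrable function of independent random variables, and $F^{(i)}$ is any square-integrable function of all the variables except the $i$th, then

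$$\operatorname{Var}F\le\sum_i\mathbb E\,(F-F^{(i)})^2.$$

*Proof* Write $J$, $s_j$, $P_j$, and $F$ for $J(\ell)$, $s_j(\ell)$, $P_j(\ell)$, and $F_\ell$. Every $j\in J$ is heavy, so (7) gives

$$\mu_*\sum_{j\in J}b_j\le\frac1{kT}\cdot\frac{\lambda}{1536}\cdot384\,T=\frac\lambda{4k}.\tag{11}$$

*Step I: Change the measure.* For a record $a$, put

$$g(a)=\max\big(\{1\}\cup\{b_j:\ j\in J,\ a\in P_j\}\big).$$

By (5), (11), and $\lambda\le k$,

$$1\le\mathbb E_wg\le\mathbb E_wg^2\le1+\sum_{j\in J}\mu_jb_j^2=1+\mu_*\sum_{j\in J}b_j\le1+\frac\lambda{4k}\le2.\tag{12}$$

Define the distribution $\tilde w(a)=g(a)w(a)/\mathbb E_wg$. For every $j\in J$, (5) and (12) give

$$\tilde w(P_j)\ge b_j\mu_j/4=\mu_*/4.$$

A tilde on a probability, expectation, or variance will mean that $a_1,\dots,a_h$ are drawn independently from $\tilde w$.

*Step II: The event is likely under the new measure.* Since $h\ge k/3$, the new sample meets a given $P_j$ with probability at least

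$$1-e^{-h\mu_*/4}\ge1-e^{-1/(12T)}\ge\frac1{24T}.$$

By (7), $\tilde{\mathbb E}F\ge8$.

Let $F^{(i)}$ be the value of $F$ with $a_i$ omitted. Then $F-F^{(i)}$ is the sum of $s_j$ over those $j\in J$ for which $i$ is the only index with $a_i\in P_j$. By (3),

$$0\le F-F^{(i)}\le\sum_j\varphi_j(\ell,a_i)\le1 .$$

Each $j$ is counted for at most one index $i$, so $\sum_i(F-F^{(i)})\le F$. The Efron–Stein inequality now gives $\widetilde{\operatorname{Var}}\,F\le\tilde{\mathbb E}F$. By Chebyshev's inequality,

$$\widetilde{\Pr}[F<4]\le\widetilde{\Pr}\big[F<\tilde{\mathbb E}F/2\big]\le\frac4{\tilde{\mathbb E}F}\le\frac12 .$$

*Step III: Return to the original measure.* The density of $\tilde w^h$ with respect to $w^h$ is $D=\prod_i\big(g(a_i)/\mathbb E_wg\big)$. By (12),

$$\mathbb E\,D^2\le\Big(1+\frac\lambda{4k}\Big)^h\le e^{\lambda/8}.$$

The Cauchy–Schwarz inequality gives

$$\frac14\le\widetilde{\Pr}[F\ge4]^2=\big(\mathbb E\,[D\,\mathbf 1[F\ge4]]\big)^2\le e^{\lambda/8}\Pr[F\ge4].\tag{13}$$

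It remains to compare $e^{\lambda/8}$ with $\theta$. By (2), and since $\lambda,\theta\ge1$,

$$e^\lambda\le e+\Delta/k=e+\lambda(\theta^2-1)\le e\lambda\theta^2 .$$

As $\lambda\le e^{\lambda/2}$, this implies $e^{\lambda/2}\le e\theta^2$, and hence $e^{\lambda/8}\le2\theta$. Substituting in (13) gives $\Pr[F\ge4]\ge1/(8\theta)=8/T$. □
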